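\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Minimax Sensor Subset Selection with a Shared Seed\\ and a Limited Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors without a fusion center can agree on an active subset by running the same randomized algorithm from the same seed, provided that a broadcast keeps their models identical. The cost of shortening or removing this broadcast is determined. Each of $N$ sensors holds an independent Gaussian estimate, with accuracy $\sigma$ per coordinate, of the $d$-dimensional parameter of an i.i.d.\ process. The cost of a subset is its minimum mean-squared error, assumed bounded and Lipschitz in the parameter, plus $1/K$ per active sensor, where $2\le K\le N$. Let $\Lambda=K\log(eN/K)$. With no broadcast, the minimax excess cost is $\min\{1,\sigma\sqrt d+(\sigma\min\{d,\Lambda\})^{1/2}(\log K)^{1/4}\}$ up to universal constants. Next, a node with an estimate of the same accuracy broadcasts one of $L$ symbols. Let $r=\sigma\sqrt{\log(K/\sigma)}$. For fixed $d\ge2$, small $\sigma$ and $r$, and $\Lambda\ge\log(1/r)$, the minimax excess cost has order $r\log(1/r)$ for $L=2$, and order $\sigma+rL^{-1/d}$ for every $L\ge3$. Thus one bit loses a logarithmic factor, and a third symbol removes it. The lower bounds hold for Gaussian processes. Neither the dimension of the process nor the computation at the sensors is restricted.
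\end{abstract}

\section{Introduction}\label{sec:intro}
A battery-powered sensor network saves energy by keeping most of its sensors asleep. When there is no fusion center, each sensor must decide for itself whether to wake up. These decisions have to fit together, since a mixture of two good subsets can be much worse than either of them.

Chattopadhyay and Mitra \cite{cm} coordinate the sensors by running a copy of one Gibbs sampler at every sensor, with a common random seed. The copies agree because their inputs agree: the distributed algorithm \cite[Algorithm~5]{cm} periodically broadcasts the current parameter estimate and the estimated costs of the subsets. They let these broadcasts be infrequent and study almost sure convergence.

Herein, we ask how much of the broadcast is needed. Every sensor keeps the seed, but has only its own noisy estimate of the parameter. We find the smallest worst-case loss, first when nothing is broadcast and then when one symbol from a given alphabet is broadcast.

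\subsection{Related Literature}
Drawing equal samples from nearby distributions with a common seed is known as correlated sampling \cite{kt,holenstein}. We use its Poisson process form \cite{maddison,la,as}. The tradeoff between the accuracy and the stability of a randomized maximizer is studied in \cite{epasto}. Stable rounding in $\R^d$ and its relation to isoperimetry appear in \cite{korw} and, for replicable estimation, in \cite{hopkins}. For two parties who must agree on a point, a loss of order $\sqrt{\sigma d}$ is implicit in the last two works, and we do not claim the square root as new. In our problem there are $N$ parties, each outputs only its own bit, and an uncertain sensor may switch on as a precaution. The dependence on the size of the network is decided by these features.

For multi-player bandits with additive rewards and collisions, a shared seed gives $\tilde O(\sqrt T)$ regret without communication \cite{bbs}. Our lower bound shows that the corresponding rate $t^{-1/2}$ per slot is impossible for sensor selection. Recent work on cooperative players with independent observations and unobserved actions includes \cite{xu}, on identifying the best joint actions, and \cite{feng}, which gives gap-dependent regret bounds.

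Coordination by a short public message is studied in \cite{cummings} for allocation problems. Sending the color of a cell to a receiver with side information goes back to \cite{wz}; the lattice schemes of \cite{davies} use order $d$ bits. A cover of $\R^d$ by uniformly bounded cells, with cells of equal color kept apart, needs $d+1$ colors, and that many suffice \cite{ls}. Hierarchies of cells of unbounded size are known to reduce the number of colors in other settings \cite{hsw,conley}, and our construction follows that idea. To our knowledge, the optimal expected loss with two or three symbols has not been determined before.

\subsection{Our Contribution}
We consider Lipschitz models and independent Gaussian estimation errors (Assumptions~\ref{as:model} and~\ref{as:est}). In the notation of the abstract, our results are the following.
\begin{enumerate}
\item Without a broadcast, the minimax excess cost is found up to universal constants for all $N$, $K$, $d$ and $\sigma$. In the optimal scheme, each sensor slightly favors the subsets that contain it.
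\item For fixed $d\ge2$, small $\sigma$ and $r$, and $\Lambda\ge\log(1/r)$, the minimax excess cost with one broadcast bit has order $r\log(1/r)$.
\item In the same regime, its order is $\sigma+rL^{-1/d}$ for every $L\ge3$. In particular, three symbols attain the same order as $d+1$ symbols.
\item All the lower bounds hold for Gaussian processes and for every scheme in the model, including a same-seed Gibbs sampler run on the local estimates at any temperature.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:model} gives the model. Section~\ref{sec:none} treats activation without a broadcast, and Section~\ref{sec:limited} treats a limited broadcast. Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{System Model}\label{sec:model}
\subsection{Network, data and sensing model}
The sensors form the set $\mathcal N=\{1,\dots,N\}$. As in \cite{cm}, the process is i.i.d.\ over time with law $p_\theta$, so we consider a single slot. The unknown $\theta$ lies in a compact convex set $\Theta\subset\R^d$. An active sensor $k$ observes $z_k=H_kX+v_k$, where $X\sim p_\theta$ and the $v_k$ are independent Gaussian noises. The dimensions of $X$ and $z_k$ are arbitrary, and the covariance of $X$ may be singular. For a configuration $B\subseteq\mathcal N$, let
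\[
f_\theta(B)=\E_\theta\|X-\E_\theta(X\mid z_k,\,k\in B)\|^2,\qquad h_\theta(B)=f_\theta(B)+|B|/K,
\]
where $K$ is an integer with $2\le K\le N$. This is the objective of \cite[(P4)]{cm} with multiplier $\lambda=1/K$. Note that $f_\theta$ is nonincreasing in $B$. Since $f_\theta$ uses the best estimator, we measure only the loss due to the choice of $B$.

\begin{assumption}\label{as:model}
$f_\theta(\emptyset)\le1$ and $|f_\theta(B)-f_{\theta'}(B)|\le\|\theta-\theta'\|$ for all $\theta,\theta',B$.
\end{assumption}

We extend $f$ to all parameters in $\R^d$ by projection onto $\Theta$. Let $B^*(u)$ be the first minimizer of $h_u$ in a fixed order. Since $h_u(\emptyset)\le1$, we have $|B^*(u)|\le K$. Hence Assumption~\ref{as:model} gives
\begin{equation}\label{eq:plug}
h_\theta(B^*(u))-\min_Bh_\theta(B)\le2\min\{1,\|u-\theta\|\}.
\end{equation}
There are at most $e^\Lambda$ configurations of size at most $K$, where $\Lambda:=K\log(eN/K)$.

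\subsection{Distributed activation problem}
Besides the sensors, there is a broadcasting node, indexed by $0$.

\begin{assumption}\label{as:est}
Node $k\in\{0,\dots,N\}$ holds $\hat\theta_k=\theta+\sigma g_k$, where $\sigma>0$ and the $g_k$ are independent standard Gaussian vectors in $\R^d$.
\end{assumption}

All nodes share a seed $\omega$ of unlimited length, independent of the $g_k$. In an \emph{$L$-symbol scheme}, node $0$ broadcasts $\ell=\mu_0(\hat\theta_0,\omega)\in\{1,\dots,L\}$. Sensor $k$ then computes $\mu_k(\hat\theta_k,\ell,\omega)\in\{0,1\}$, and $B$ is the set of sensors that obtain $1$. The measurable maps $\mu_k$ may depend on $\sigma$, $K$ and the model $(\Theta,\{p_\theta\},\{H_k\})$. The case $L=1$ means no broadcast. We seek
\begin{equation}\label{eq:P}
\Delta_L:=\sup_{\text{models}}\ \inf_{L\text{-symbol schemes}}\ \sup_{\theta\in\Theta}\Big(\E h_\theta(B)-\min_{B'}h_\theta(B')\Big),\tag{P}
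\end{equation}
where the models satisfy Assumption~\ref{as:model} with the given $N$ and $d$.

We write $\asymp$ for equality up to universal positive factors, and $\asymp_d$ when the factors depend only on $d$. The constants $c,c_0,c_1$ are universal and positive, and $c$ may change from line to line.

\section{Distributed Activation without a Broadcast}\label{sec:none}
\subsection{The proposed algorithm}
An unnecessary sensor costs only $1/K$, whereas a missing sensor can ruin the estimate. Each sensor therefore draws a Gibbs sample in which the configurations containing it receive a discount $\alpha$. Set
\[
D=\min\{d,\Lambda\},\qquad\alpha=\sigma\sqrt{8\log K},\qquad\beta=\sqrt{D/\alpha}.
\]
The sample is drawn from a space $\mathcal U$ with a measure $\nu$. Each $u\in\mathcal U$ has a configuration $B(u)$ and, at sensor $k$, an energy $\psi_k(u)$.
\begin{itemize}
\item If $d>\Lambda$, then $\mathcal U$ is the set of configurations of size at most $K$, $\nu$ is counting measure, $B(u)=u$ and $\psi_k(u)=h_{\hat\theta_k}(u)$.
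\item If $d\le\Lambda$, then $\mathcal U=\R^d$, $\nu$ is Lebesgue measure, $B(u)=B^*(u)$ and $\psi_k(u)=\|u-\hat\theta_k\|$.
\end{itemize}

\begin{algorithm}\label{alg:race}
If $D\alpha>1$, no sensor is activated. Otherwise the seed generates a Poisson process $\{(u_i,\tau_i)\}$ on $\mathcal U\times(0,\infty)$ with intensity $\nu\otimes d\tau$. Sensor $k$ finds the index $i$ that minimizes
\[
\log\tau_i+\beta\psi_k(u_i)-\beta\alpha\,\ind\{k\in B(u_i)\},
\]
and becomes active if and only if $k\in B(u_i)$.
\end{algorithm}

\subsection{Performance of Algorithm~\ref{alg:race}}
Let $\psi=\E\psi_k$, which does not depend on $k$. Let $u^*$ be the point $u_i$ that minimizes $\log\tau_i+\beta\psi(u_i)$. No sensor can compute $u^*$, but the network does almost as well as $B(u^*)$.

\begin{lemma}\label{lem:race}
Suppose $D\alpha\le1$. Then $u^*$ has the Gibbs law $\pi\propto e^{-\beta\psi}\nu$, and $\E h_\theta(B)\le\E h_\theta(B(u^*))+8\beta\alpha$.
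\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:race}.\end{IEEEproof}

\begin{theorem}\label{thm:none}
Under Assumptions~\ref{as:model} and~\ref{as:est}, for all $2\le K\le N$, $d\ge1$ and $\sigma>0$,
\[
\Delta_1\asymp\min\Big\{1,\ \sigma\sqrt d+\sqrt{\sigma\min\{d,\Lambda\}}\,(\log K)^{1/4}\Big\}.
\]
Algorithm~\ref{alg:race} attains this order. The lower bound holds for Gaussian $p_\theta$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:none}. The hard models are constructed in Appendix~\ref{app:hard}.\end{IEEEproof}

\begin{remark}
Broadcasting $\hat\theta_0$ in full gives excess cost at most $2\sigma\sqrt d$, by \eqref{eq:plug}. The second term in Theorem~\ref{thm:none} is therefore the price of disagreement. For $d\le\Lambda$, this price does not depend on $N$.
\end{remark}

\begin{remark}
The lower bound also covers sensors that learn from their own observations. In the hard models, the joint law of $z_1,\dots,z_N$ does not depend on $\theta$. Append $\theta$ to $X$ as a deterministic component that every sensor observes in unit noise. From $t$ observations, sensor $k$ obtains the sample mean $\theta+t^{-1/2}g_k$. Its other data are independent of the $g_k$, have a law free of $\theta$, and can be included in the seed. Thus, for fixed $N$, $K$ and $d$, the worst-case excess cost after $t$ observations is $\Omega(t^{-1/4})$.
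\end{remark}

\section{Distributed Activation with a Limited Broadcast}\label{sec:limited}
In this section, $\sigma\le1/2$ and $r:=\sigma\sqrt{\log(K/\sigma)}$. Note that $r\ge\sigma$.

\subsection{The proposed algorithm}
An \emph{$(L,\rho)$-partition} divides $\R^d$ into cells. Each cell has one of $L$ colors and a designated cube that contains it. Points in different cells of the same color must be more than $\rho$ apart in the norm $\|\cdot\|_\infty$. Let $R(x)$ be the Euclidean diameter of the cube of the cell containing $x$.

\begin{lemma}\label{lem:part}
Let $\rho>0$.
(i) For $L\in\{2,3\}$, there is a random $(L,\rho)$-partition such that
\[
\Prob(R(x)>y)\le(64d^{3/2}\rho/y)^{L-1}\quad\text{for all }x\in\R^d,\ y>0.
\]
(ii) For $L\ge2^d$, there is an $(L,\rho)$-partition with $R\le3\sqrt d\,\rho L^{-1/d}$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:part}.\end{IEEEproof}

\begin{algorithm}\label{alg:color}
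Let $\rho=4\sigma\sqrt{2\log(2dK/\sigma)}$. Use the partition of Lemma~\ref{lem:part}(ii) if $L\ge2^d$. Otherwise generate from the seed the partition of Lemma~\ref{lem:part}(i) with $\min\{L,3\}$ colors.

1. Node $0$ broadcasts the color of the cell containing $\hat\theta_0$.

2. Sensor $k$ looks for a cell of that color with a point within $\rho/2$ of $\hat\theta_k$ in $\|\cdot\|_\infty$. There is at most one. If there is none, the sensor stays inactive.

3. Otherwise, with $u_k$ the center of the cube of that cell, sensor $k$ becomes active if and only if $k\in B^*(u_k)$.
\end{algorithm}

\subsection{Performance of Algorithm~\ref{alg:color}}
\begin{theorem}\label{thm:limited}
For each $d\ge1$ there is an $r_0(d)>0$ with the following property. Under Assumptions~\ref{as:model} and~\ref{as:est}, if $\sigma\le1/2$, $r\le r_0(d)$ and $\Lambda\ge\log(1/r)$, then
\[
\Delta_L\asymp_d\begin{cases}r\log(1/r),&\text{if }L=2\text{ and }d\ge2,\\ \sigma+rL^{-1/d},&\text{if }L\ge3,\text{ or if }L=2\text{ and }d=1.\end{cases}
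\]
Algorithm~\ref{alg:color} attains these orders. The lower bounds hold for Gaussian $p_\theta$. Apart from the term $\sigma$, they hold even if node $0$ knows $\theta$ exactly.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:limited}.\end{IEEEproof}

\begin{remark}
The gap between two and three symbols is topological. With two colors, every square in the parameter plane is crossed by a path of one color, and the sensors cannot safely change their configuration along that path. Each of order $\log(1/r)$ scales then contributes a loss of order $r$. With three colors, the tail in Lemma~\ref{lem:part}(i) is integrable.
\end{remark}

\begin{remark}
In the regime of Theorem~\ref{thm:limited}, $\frac d2\log_2\log(K/\sigma)+O_d(1)$ bits are necessary and sufficient to reach the order $\sigma$ of a full broadcast. The condition on $\Lambda$ is used only in the lower bounds, where it supplies enough configurations.
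\end{remark}

\section{Conclusions}\label{sec:conc}
We have determined the worst-case cost of coordinating sensors by a shared seed, for Lipschitz models and independent Gaussian parameter estimates. Without a broadcast, the answer is sharp up to universal constants. With a broadcast, it is sharp for every alphabet size when $d$ is fixed, the errors are small and the network is large enough.

Three questions remain open. We have not found the dependence on $d$ in Theorem~\ref{thm:limited}. Our algorithms optimize over configurations and are not computationally efficient in general. Finally, the hard processes have very large dimension, so better rates may be possible when that dimension is bounded.

\appendices

\section{Proof of Lemma~\ref{lem:race}}\label{app:race}
Let $Z=\int e^{-\beta\psi}d\nu$ and $T_i=Z\tau_ie^{\beta\psi(u_i)}$. The points $(u_i,T_i)$ form a Poisson process with intensity $\pi\otimes dT$. Its lowest point $(u^*,T^*)$ has independent coordinates, with $u^*\sim\pi$ and $T^*$ exponential of mean one. Given this point, the others form a Poisson process of the same intensity on $\mathcal U\times(T^*,\infty)$.

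Put $e_k=\psi_k-\psi$. Every $1$-Lipschitz function $G$ of a standard Gaussian vector satisfies $\E e^{\zeta(G-\E G)}\le e^{\zeta^2/2}$ for all real $\zeta$ \cite[Theorem~5.5]{blm}. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:mgf}
\E e^{\zeta(e_k(u)-e_k(u'))}\le e^{2\zeta^2\sigma^2}\quad\text{for all }u,u',\zeta.
\end{equation}
Note that $\beta\alpha=\sqrt{D\alpha}\le1$.

\subsubsection{Number of active sensors}
Given $e_k$, the point chosen by sensor $k$ has a density with respect to $\pi$ proportional to $\exp(-\beta e_k(u)+\beta\alpha\ind\{k\in B(u)\})$. The normalizing constant is at least $\int e^{-\beta e_k}d\pi\ge(\int e^{\beta e_k}d\pi)^{-1}$. By \eqref{eq:mgf},
\[
\Prob(k\in B)\le e^{\beta\alpha+2\beta^2\sigma^2}\,\Prob(k\in B(u^*)).
\]
Here $2\beta^2\sigma^2=(\beta\alpha)^2/(4\log K)\le\beta\alpha$. Summing over $k$ and using $|B(u^*)|\le K$, we obtain
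\[
(\E|B|-\E|B(u^*)|)/K\le e^{2\beta\alpha}-1\le7\beta\alpha.
\]

\subsubsection{Missing sensors}
Suppose that a sensor $k\in B(u^*)$ is inactive. Then some point $(u,T)$ satisfies
\[
T^*<T\le T^*e^{\beta(e_k(u^*)-e_k(u)-\alpha)}.
\]
Given $u^*$, $T^*$ and $e_k$, the expected number of such points is $T^*\int(e^{\beta(e_k(u^*)-e_k(u)-\alpha)}-1)_+\,\pi(du)$.

Take $\zeta=\alpha/(4\sigma^2)$, so that $\beta/\zeta=\beta\alpha/(2\log K)\le\beta\alpha\le1$. By convexity, $(e^{\beta y}-1)_+\le(\beta/\zeta)e^{\zeta y}$ for all real $y$. Since $e_k$ is independent of the seed, \eqref{eq:mgf} shows that, given $u^*$, sensor $k\in B(u^*)$ is inactive with probability at most
\[
\beta\alpha\,e^{2\zeta^2\sigma^2-\zeta\alpha}=\beta\alpha/K.
\]
Hence $\Prob(B\not\supseteq B(u^*))\le\beta\alpha$. Monotonicity gives $f_\theta(B)\le f_\theta(B(u^*))+\ind\{B\not\supseteq B(u^*)\}$. Adding the two contributions proves the lemma.

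\section{The Hard Models}\label{app:hard}
\subsection{Reduction to monotone set functions}
Cover and Van Campenhout \cite{cvc} showed that Gaussian measurements can produce any monotone ordering of subsets in a classification problem. We need a parametric version for the mean-squared error. The proof adapts the secret sharing scheme of \cite{isn}.

\begin{lemma}\label{lem:real}
Let $F_\theta(B)\in[0,1]$ be nonincreasing in $B$ and $1$-Lipschitz in $\theta$. For every $\epsilon\in(0,1)$, there is a Gaussian model satisfying Assumption~\ref{as:model} with $|f_\theta(B)-F_\theta(B)|\le\epsilon$ for all $\theta$ and $B$. In this model, the joint law of the observations does not depend on $\theta$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal D$ range over the nonempty families of configurations that are closed under taking subsets. Decomposing $F_\theta$ into level sets gives
\[
F_\theta(B)=\sum_{\mathcal D}w_{\mathcal D}(\theta)\ind\{B\in\mathcal D\},\qquad w_{\mathcal D}(\theta)=\Big(\min_{A\in\mathcal D}F_\theta(A)-\max_{A\notin\mathcal D}F_\theta(A)\Big)_+,
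\]
where an empty maximum is $0$. Each $w_{\mathcal D}$ is $2$-Lipschitz.

For each $\mathcal D$, take independent standard Gaussian variables $S_{\mathcal D}$ and $V_A$, $A\in\mathcal D$, with different families using independent variables. Let $\bar V$ be the average of the $V_A$. For a large number $a$, define the shares $Y_A=S_{\mathcal D}/|\mathcal D|+a(V_A-\bar V)$. Sensor $k$ observes $aY_A$ in unit noise for every $A\in\mathcal D$ with $k\notin A$.

If $B\notin\mathcal D$, then $B$ is contained in no $A\in\mathcal D$, so it observes every share. The shares sum to $S_{\mathcal D}$, whose conditional variance is therefore at most $|\mathcal D|/a^2$. If $B\in\mathcal D$, then $B$ does not observe $Y_B$. The masks $a(V_A-\bar V)$, $A\ne B$, have covariance at least $(a^2/|\mathcal D|)I$, so the conditional variance of $S_{\mathcal D}$ tends to $1$. Thus, in both cases, $\operatorname{Var}(S_{\mathcal D}\mid z_k,k\in B)\to\ind\{B\in\mathcal D\}$ as $a\to\infty$.

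Let $U$ collect all the variables $S_{\mathcal D}$ and $V_A$. For a small $\kappa>0$, set
\[
X=\Big(\kappa U,\ \big(\sqrt{(1-\epsilon/2)w_{\mathcal D}(\theta)}\,S_{\mathcal D}\big)_{\mathcal D}\Big).
\]
The matrices $H_k$ read only the first block and do not depend on $\theta$. This block contributes $O(\kappa^2)$ to $f_\theta(B)$, independently of $\theta$. The contribution of the second block converges to $(1-\epsilon/2)F_\theta(B)$ as $a\to\infty$, both uniformly and in Lipschitz seminorm. Taking $a$ large and $\kappa$ small proves the lemma.
\end{IEEEproof}

Replacing $f$ by $F$ changes the excess cost of any scheme by at most $2\epsilon$. It therefore suffices to prove the lower bounds for such functions $F$.

\subsection{A code of configurations}
Let $n=\lceil K/512\rceil$, so that $1/512\le n/K\le1/2$.

\begin{lemma}\label{lem:code}
There are $M\ge\max\{2,e^{\Lambda/4096}\}$ subsets of $\mathcal N$ of size $n$, any two of which share at most $n/4$ sensors.
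\end{lemma}
\begin{IEEEproof}
If $n=1$, take the $N$ singletons; here $\Lambda\le1024\log N$. Otherwise $n\le K/256$, and $Q=\lfloor N/n\rfloor\ge\max\{256,eN/K\}$. Form $n$ disjoint groups of $Q$ sensors, and consider the $Q^n$ sets with one sensor from each group. Each shares more than $n/4$ sensors with at most $2^nQ^{3n/4}$ such sets. Greedy selection gives $M\ge(Q^{1/4}/2)^n\ge Q^{n/8}\ge e^{\Lambda/4096}$.
\end{IEEEproof}

Each hard instance uses at most $M$ of these sets, called codewords $C_u$, together with losses $\gamma_\theta(u)\ge0$ that are $1$-Lipschitz in $\theta$. We put
\begin{equation}\label{eq:F}
F_\theta(B)=\min\big(\{1\}\cup\{\gamma_\theta(u):C_u\subseteq B\}\big).
\end{equation}
We choose a prior supported on parameters with $\min_u\gamma_\theta(u)=0$, and let $\Theta$ be the convex hull of its support. At these parameters the optimal cost is at most $n/K$. It suffices to bound the excess cost from below on average over the prior, for each fixed seed.

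Call $B$ \emph{$u$-good} if $C_u\subseteq B$ and $|B|\le9n/8$. Such a set contains no other codeword, since two codewords cover at least $7n/4$ sensors. Call $B$ \emph{bad} if it is not $u$-good for any $u$. A bad set has $F_\theta(B)=1$ or $|B|>9n/8$. Hence
\begin{equation}\label{eq:cost}
F_\theta(B)+\frac{|B|-n}{K}\ge\begin{cases}\min\{1,\gamma_\theta(u)\},&B\text{ is $u$-good},\\2^{-12},&B\text{ is bad}.\end{cases}
\end{equation}

\subsection{Labels}
Fix the seed and the symbol, so that each $\mu_k$ is a function of $\hat\theta_k$ alone. The sensors then decide independently given $\theta$. Write $\Prob_\theta$ for the law of $B$. Given $\eta\in(0,1/4]$, say that $\theta$ has \emph{label} $u$ if $\Prob_\theta(B\text{ is $u$-good})\ge1-\eta$.

\begin{lemma}\label{lem:label}
For parameters in the support of the prior, the following hold.

(i) If $\theta$ has label $u$, its excess cost is at least $\frac34\min\{1,\gamma_\theta(u)\}$.

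(ii) If $\theta$ has no label, its excess cost is at least $2^{-16}\eta$.

(iii) If $\theta$ and $\theta'$ have different labels, then $\|\theta-\theta'\|\ge c_0\sigma\sqrt{\log(n/\eta)}$, where $c_0\le1$.
\end{lemma}
\begin{IEEEproof}
Part (i) follows from \eqref{eq:cost}.

For (ii), it suffices to show that $\Prob_\theta(B\text{ is bad})\ge\eta/10$. We may assume that this probability is less than $\eta/2$. Let $B$ and $B'$ be independent samples. As $\theta$ has no label, with probability at least $(1-\eta/2)\eta/2\ge7\eta/16$ the set $B$ is $u$-good and $B'$ is $v$-good for some $u\ne v$.

Form $B''$ by copying the decision of each sensor from $B$ or from $B'$, according to independent fair coins. Since the decisions are independent, $B''$ also has law $\Prob_\theta$. On the event above, pick one sensor in $C_u\setminus B'$ and one in $C_v\setminus B$. With probability $1/4$, the set $B''$ omits both. It is then bad, because any third codeword meets $B\cup B'$ in at most $n/4+n/4+n/8+n/8<n$ sensors. Thus $\Prob_\theta(B\text{ is bad})\ge7\eta/64\ge\eta/10$.

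For (iii), let the labels of $\theta$ and $\theta'$ be $u$ and $v$. Let $\bar\mu$ be the average of the functions $\mu_k$ over $k\in C_u\setminus C_v$, a set of at least $3n/4$ sensors. Independence gives $\prod_{k\in C_u}\Prob_\theta(k\in B)\ge1-\eta$. Therefore
\[
\sum_{k\in C_u}\Prob_\theta(k\notin B)\le-\log(1-\eta)\le4\eta/3,
\]
and $\E\bar\mu(\theta+\sigma g_1)\ge1-2\eta/n$. A $v$-good set contains at most a fraction $1/6$ of $C_u\setminus C_v$. Hence $\E\bar\mu(\theta'+\sigma g_1)\le\frac34\cdot\frac16+\frac14=\frac38$. Apply the Neyman--Pearson lemma to the randomized test $\bar\mu$. With $\Phi$ the standard Gaussian distribution function, it yields
\[
\|\theta-\theta'\|/\sigma\ge\Phi^{-1}(1-2\eta/n)+\Phi^{-1}(5/8).
\]
The first term is nonnegative and is asymptotic to $\sqrt{2\log(n/\eta)}$ as $n/\eta\to\infty$. The second is a positive constant. This proves (iii).
\end{IEEEproof}

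\section{Proof of Theorem~\ref{thm:none}}\label{app:none}
\subsection{Upper bound}
Activating no sensor has excess cost at most $1$, which suffices if $D\alpha>1$. Suppose that $D\alpha\le1$.

If $d>\Lambda$, then $|\psi-h_\theta|\le\sigma\sqrt d$. The entropy of $\pi$ equals $\beta\E\psi(u^*)+\log Z$ and is at most $\Lambda$. Since $\log Z\ge-\beta\min\psi$, we get $\E\psi(u^*)\le\min\psi+\Lambda/\beta$. Thus $B(u^*)$ has excess cost at most $2\sigma\sqrt d+\Lambda/\beta$.

If $d\le\Lambda$, then $\psi$ is convex, $\psi(u)\ge\|u-\theta\|$ and $\psi(\theta)\le\sigma\sqrt d$. Convexity and integration by parts give
\[
\E\psi(u^*)\le\psi(\theta)+\E\langle\nabla\psi(u^*),u^*-\theta\rangle=\psi(\theta)+d/\beta.
\]
By \eqref{eq:plug}, $B(u^*)$ has excess cost at most $2\sigma\sqrt d+2d/\beta$.

In both cases, Lemma~\ref{lem:race} bounds the excess cost of Algorithm~\ref{alg:race} by $2\sigma\sqrt d+10\sqrt{D\alpha}$. The same lemma also bounds it by $10$, since $h_\theta(B(u^*))\le2$. This proves the upper bound.

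\subsection{Lower bound: the price of disagreement}
Let $p=\min\{d,\lfloor\log_2M\rfloor\}\ge cD$. We use $p$ coordinates of the parameter and set the others to zero. Take $\eta=1/4$ and
\[
s=c_0\sigma\sqrt{\log4n}\ge c\sigma\sqrt{\log K},\qquad\delta=\min\{1,\sqrt{sp}\},\qquad b=\delta/\sqrt p.
\]
Index the codewords by $u\in\{-1,1\}^p$. For $\theta\in[-b,b]^p$, let
\[
\gamma_\theta(u)=p^{-1/2}\sum_{j=1}^p(-u_j\theta_j)_+\le1.
\]
Let $\xi$ have independent coordinates with density proportional to $e^{-|\xi_j|/(8b)}$. The prior is the law of the projection $\theta$ of $\xi$ onto $[-b,b]^p$.

Fix the seed. Let $A_u$ be the set of $\xi$ whose projection has label $u$. Projection does not increase distances, so these sets are at least $s$ apart by Lemma~\ref{lem:label}(iii). Define
\[
P=\Prob\Big(\xi\notin\bigcup_uA_u\Big),\qquad W=\frac1p\sum_u\sum_{j=1}^p\Prob(\xi\in A_u,\ u_j\xi_j<0).
\]
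Since $\Prob(|\xi_j|<b)\le1/8$, Lemma~\ref{lem:label} shows that the average excess cost is at least
\begin{equation}\label{eq:two}
\max\{2^{-18}P,\ \tfrac34\delta(W-\tfrac18)\}.
\end{equation}

We show that $P$ and $W$ cannot both be small. Consider the bounded Lipschitz vector field
\[
V(\xi)=\sum_uu\,\big(1-2\operatorname{dist}(\xi,A_u)/s\big)_+,
\]
where empty sets contribute zero. At most one term is nonzero at any point, and $V=u$ on $A_u$. The gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. Hence, almost everywhere, $\operatorname{div}V=0$ on $\bigcup_uA_u$ and $|\operatorname{div}V|\le2\sqrt p/s$ elsewhere. Integration by parts against the density of $\xi$ gives
\[
p(1-2P-2W)\le\E\langle V(\xi),\operatorname{sgn}\xi\rangle=8b\,\E\operatorname{div}V(\xi)\le16\delta P/s.
\]
If $W\le1/4$, then $sp\ge\delta^2$ implies $P\ge(4+32/\delta)^{-1}\ge\delta/36$. Thus \eqref{eq:two} is at least $c\delta$ for every value of $W$, and
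\[
\Delta_1\ge c\min\{1,\sqrt{\sigma D}(\log K)^{1/4}\}.
\]

\subsection{Lower bound: the term $\sigma\sqrt d$}
This step uses the classical method of two indistinguishable mixtures \cite{ink}. Let $S_0$ and $S_1$ each consist of $m=100\cdot2^d$ independent centered Gaussian points with covariance $\sigma^2I$. Let $q_u$ be the density of $\theta+\sigma g_1$ when $\theta$ is uniform on $S_u$. Let $q$ be the centered Gaussian density with covariance $2\sigma^2I$.

A Gaussian integral gives $\E\int(q_u-q)^2/q=(2^d-1)/m$. The expected total variation distance between $q_0$ and $q_1$ is therefore at most $1/10$. Also, a given pair of points is within distance $c_1\sigma\sqrt d$ with probability at most $(2c_1)^d$. Take $c_1=10^{-6}$. By Markov's inequality and a union bound over $m^2$ pairs, we can fix $S_0$ and $S_1$ at distance at least $c_1\sigma\sqrt d$ from each other, with total variation distance less than $3/8$ between $q_0$ and $q_1$.

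Use two codewords, the losses $\gamma_\theta(u)=\operatorname{dist}(\theta,S_u)$, and the uniform prior on $S_0\cup S_1$. Fix the seed. Suppose that, for both values of $u$, the set $B$ is $u$-good with probability at least $3/4$ when $\theta$ is uniform on $S_u$. The average of $\mu_k$ over $C_0\setminus C_1$ then has mean at least $3/4$ under $q_0$. As in Lemma~\ref{lem:label}(iii), it has mean at most $3/8$ under $q_1$. This contradicts the bound on total variation.

So, for one value of $u$, the set $B$ is bad or contains the wrong codeword with probability more than $1/4$. By \eqref{eq:cost}, $\Delta_1\ge\frac18\min\{2^{-12},c_1\sigma\sqrt d\}$. The larger of the two lower bounds proves the theorem.

\section{Proof of Lemma~\ref{lem:part}}\label{app:part}
For (ii), let $q=\lfloor L^{1/d}\rfloor\ge2$. Tile $\R^d$ by half-open cubes of side $\rho/(q-1)$, and color each cube by its index vector modulo $q$. Points in different cubes of one color are more than $\rho$ apart, and $L^{1/d}\le3(q-1)$. We prove (i) in three steps.

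\subsubsection{A random height function}
For each $j\ge1$, take a uniformly shifted grid of cubes of side $2^j\rho$. Let $\delta_j(x)$ be the $\|\cdot\|_\infty$ distance from $x$ to the faces of this grid. Define
\[
\phi(x)=\max\Big\{0,\ \sup_{j\ge1}\big(j-\delta_j(x)/\rho\big)\Big\}.
\]
Since $\Prob(\delta_j(x)<y)\le2dy/(2^j\rho)$, every integer $i\ge0$ satisfies
\[
\Prob(\phi(x)>i)\le\sum_{j>i}2d(j-i)2^{-j}=4d\,2^{-i}.
\]
It follows that
\begin{equation}\label{eq:tail}
\Prob(2^{\phi(x)}>y)\le8d/y\quad\text{for all }y>0.
\end{equation}
The function $\phi$ is a supremum of $(1/\rho)$-Lipschitz functions and is almost surely finite at the origin. Thus it is almost surely finite everywhere and $(1/\rho)$-Lipschitz in $\|\cdot\|_\infty$. Moreover,
\begin{equation}\label{eq:pad}
\phi(x)<j\quad\Longrightarrow\quad\delta_{j+1}(x)>\rho.
\end{equation}

\subsubsection{Coloring the heights}
Take $L-1$ independent copies $\phi_1,\dots,\phi_{L-1}$, and tile $\R^{L-1}$ as follows. For $L=2$, use the intervals $[a,a+1)$, $a\in\mathbb Z$, with color $a\bmod2$. For $L=3$, use the bricks $[a,a+2)\times[b,b+1)$, where $a$ and $b$ are integers of equal parity, with color $a\bmod3$.

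Points in different tiles of the same color are more than $1$ apart in $\|\cdot\|_\infty$. For the bricks, this holds because two such tiles have $|b-b'|\ge2$ or $|a-a'|\ge3$.

\subsubsection{The cells}
For a tile $T$, let $j$ be the smallest of the upper endpoints of its sides, attained in coordinate $i$. Cut the set $\{x:(\phi_1(x),\dots,\phi_{L-1}(x))\in T\}$ along grid $j+1$ of the copy $\phi_i$. The nonempty pieces are the cells. Each has the color of $T$, and its designated cube is the grid cube that contains it.

Points in different cells from one tile are more than $\rho$ apart by \eqref{eq:pad}. For different tiles of one color, the same follows from the Lipschitz property. Finally, $j\le\min_i\phi_i(x)+2$ on these cells, so
\[
R(x)\le8\sqrt d\,\rho\,\min_i2^{\phi_i(x)}.
\]
The claim follows from \eqref{eq:tail} and the independence of the copies.

\section{Proof of Theorem~\ref{thm:limited}}\label{app:limited}
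\subsection{Upper bounds}
Call node $k$ accurate if $\|\hat\theta_k-\theta\|_\infty\le\rho/4$. By the choice of $\rho$, this fails with probability at most $\sigma/K$. Let $u$ be the center of the cube of the cell containing $\hat\theta_0$. If nodes $0$ and $k$ are accurate, then $u_k=u$. The set $B^*(u)$ has at most $K$ sensors and is independent of their errors. Hence $\Prob(B\not\supseteq B^*(u))\le2\sigma$.

Given the seed and $\hat\theta_0$, all sensors apply the same decoder to identically distributed inputs. Consequently $\E|B|=\E|B^*(u_1)|$, where a failed decoding gives the empty set. Thus $\E|B|\le\E|B^*(u)|+2\sigma$. By \eqref{eq:plug} and monotonicity, the excess cost is at most
\[
2\,\E\min\{1,R(\hat\theta_0)\}+2\sigma\sqrt d+3\sigma.
\]
Put $A=64d^{3/2}\rho\asymp_dr$, and take $r_0(d)$ so small that $A\le1$. The partition is independent of $\hat\theta_0$. Integrating the tail in Lemma~\ref{lem:part}(i) bounds the expectation by $A(1+\log(1/A))$ for two colors, and by $2A$ for three colors. The latter bound covers $3\le L<2^d$, where $L^{-1/d}>1/2$. Lemma~\ref{lem:part}(ii) covers $L\ge2^d$.

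\subsection{Setting for the lower bounds}
We use the uniform prior on a finite set $\mathcal G\subset\R^d$ of diameter at most $1$. There is one codeword for each $u\in\mathcal G$, and $\gamma_\theta(u)=\|\theta-u\|$ in \eqref{eq:F}.

In the next two subsections, we fix both the seed and $g_0$. The symbol is then a function of $\theta$, which we call the color of $\theta$. We allow any such function, so node $0$ may know $\theta$. The label of a point is defined using its own color as the symbol, with $\eta=r^{1/4}\le1/4$.

We have $n\ge K^{1/4}/5$ and $K/r\ge\sqrt{K/\sigma}$. Hence $n/\eta\ge\max\{4,(K/\sigma)^{1/8}/5\}$, and $\log(n/\eta)\ge c\log(K/\sigma)$. By Lemma~\ref{lem:label}(iii), there is an $s$ with $cr\le s\le r$ such that
\begin{equation}\label{eq:rigid}
\text{labeled points of the same color at distance less than $s$ have the same label.}
\end{equation}

\subsection{Lower bound for one bit}
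Let $L=2$ and $d\ge2$. Let $m=2^J$ be the largest power of two not exceeding $r^{-1/8192}$. Take for $\mathcal G$ an $m\times m$ planar grid of spacing $s/2$. There are enough codewords, since $m^2\le e^{\Lambda/4096}\le M$.

If some point has no label, Lemma~\ref{lem:label}(ii) gives an average excess cost of at least
\[
2^{-16}\eta/m^2\ge2^{-16}\sqrt r\ge2^{-16}r\log(1/r).
\]
Suppose then that every $\theta\in\mathcal G$ has a label $u(\theta)$.

We use the Hex theorem \cite{gale}: every two-coloring of a square array contains a path of one color that joins two opposite sides, and whose steps change each index by at most one. For $2\le j\le J$, divide $\mathcal G$ into square blocks with $2^j$ points per side. Each block contains such a path. By \eqref{eq:rigid}, the label is constant along it.

The path visits every row or every column of its block. At most $2^{j-1}$ of these lines are at distance less than $2^js/8$ from the label. Thus at least $2^{j-1}$ of the $4^j$ points of the block satisfy $\|\theta-u(\theta)\|\ge2^js/8$. Under the prior,
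\[
\Prob\big(\|\theta-u(\theta)\|\ge2^js/8\big)\ge2^{-j-1}.
\]
Integrating over the disjoint intervals $(2^js/16,\,2^js/8]$ gives $\E\|\theta-u(\theta)\|\ge(J-1)s/32$. By Lemma~\ref{lem:label}(i), $\Delta_2\ge cr\log(1/r)$ for small $r$.

\subsection{Lower bound of order $rL^{-1/d}$}
We may assume that $L\le(r/\sigma)^d$, since otherwise the term $\sigma$ is larger. Let $q=\lceil(2L)^{1/d}\rceil$. Take for $\mathcal G$ a grid in $\R^d$ with $q$ points per side and spacing $s/(q\sqrt d)$. Its diameter is less than $s$, and
\[
2L\le|\mathcal G|\le2^{d+1}\log^{d/2}(K/\sigma).
\]
Since $\Lambda\ge\max\{\log K,\log(1/r)\}\ge\frac14\log(K/\sigma)$, we have $|\mathcal G|\le M$ once $r_0(d)$ is small.

If at least a quarter of the points have no label, the average excess cost is at least $2^{-18}\eta\ge2^{-18}r$. Suppose otherwise. By \eqref{eq:rigid}, at most $L$ labels occur, so at most half of the points are their own label. Hence at least a quarter of the points have a label other than themselves. The average excess cost is then at least $3s/(16q\sqrt d)\asymp_drL^{-1/d}$.

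\subsection{Lower bound of order $\sigma$}
Take for $\mathcal G$ two points at distance $c_0\sigma$, let $\eta=1/4$, and fix only the seed. For any fixed symbol, Lemma~\ref{lem:label}(iii) shows that the two points cannot have different labels. By parts (i) and (ii) of that lemma, their excess costs under this symbol sum to at least $\min\{2^{-18},\frac34c_0\sigma\}$.

The laws of $\hat\theta_0$ at the two points have total variation distance less than $1/2$. Therefore the two laws of the symbol have common mass at least $1/2$. The symbol is independent of $g_1,\dots,g_N$, so averaging over it gives $\Delta_L\ge c\sigma$ for every $L$. This completes the proof of Theorem~\ref{thm:limited}.

\end{document}
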